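# The Hardest Convex Vector Optimization Problems for Homogeneous δ-Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörfler, Köhler and Löhne showed that every convex vector optimization problem has a finite homogeneous $\delta$-solution. Their error measure needs no normalization of the problem, so one can ask which problem with $m$ objectives requires the largest solutions. For a fixed problem, we prove that $\delta^{(m-1)/2}$ times the least solution size converges as $\delta\to0$, without any smoothness or boundedness assumption. We determine the largest possible limit and show that, up to rotation, it is attained by exactly one upper image, a paraboloid. The main step is a sharp isoperimetric inequality for convex cones. For a fixed precision $\delta\in(0,1)$, the largest required size equals the size of an optimal spherical code, up to factors polynomial in $m$ and independent of $\delta$. For $\delta=1/3$ this code size is the kissing number.

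## 1 Introduction

Convex vector optimization problems are usually solved approximately, by a finite list of feasible decisions. Each entry has to be computed and may have to be inspected by a decision-maker. The length of the list is therefore a basic measure of cost.

We consider problems
$$\min F(\xi)\quad\text{s.t.}\quad \xi\in S\quad\text{w.r.t.}\quad\le_C,\tag{VCP}$$
where $S\subseteq\mathbb R^\ell$ is nonempty and convex, $C\ne\{0\}$ is a pointed closed convex cone in $\mathbb R^m$, and $F:\mathbb R^\ell\to\mathbb R^m$ is $C$-convex. Building on [7], Dörfler, Köhler and Löhne [6] measure the quality of a finite set $X\subseteq S$ by comparing two cones in $\mathbb R^{m+1}$: the homogenizations of the upper image and of its approximation. They prove that any precision $\delta>0$ can be reached, and they recommend a large $\delta$ to limit the effort. They do not estimate the size of $X$.

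For absolute errors there is no hardest problem, because multiplying the objectives by a large number makes a curved upper image arbitrarily expensive. Homogenization removes this effect and makes the following question meaningful.

> Among all problems with $m$ objectives, which need the largest homogeneous $\delta$-solutions, and how large are these?

One can fix the problem and let $\delta$ tend to zero, or fix $\delta$ and let the problem depend on it. We answer the first version exactly and the second up to polynomial factors in $m$.

Section 2 fixes notation. Section 3 states the results, and Section 4 applies them to the decision-making procedure of [6]. Section 5 discusses earlier work. The proofs are collected in Section 6, and Section 7 concludes.

## 2 Preliminaries

Throughout, $m\ge2$ and $n:=m-1$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball, $\mathbb S^k$ for the unit sphere of $\mathbb R^{k+1}$, and $\kappa_k$ for the volume of the unit ball of $\mathbb R^k$. The least density of a covering of $\mathbb R^n$ by equal balls is $\vartheta_n$.

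The upper image of (VCP) is $\mathcal P=\operatorname{cl}(F[S]+C)$. The homogenization of a convex set $Z$ is $\operatorname{hom}Z=\operatorname{cl}\operatorname{cone}(Z\times\{1\})$. Following [6], a finite nonempty set $X\subseteq S$ is a *homogeneous $\delta$-solution* if $P_X=\operatorname{conv}F[X]+C$ satisfies
$$d_H(\operatorname{hom}P_X\cap\mathbb B,\ \operatorname{hom}\mathcal P\cap\mathbb B)\le\delta,$$
where $d_H$ is the Hausdorff distance. Let $N(\delta)$ be the least cardinality of such a set.

For a closed convex cone $K\subseteq\mathbb R^{m+1}$, let $K^\circ$ be its polar cone and $\pi_K$ the metric projection. By Moreau's theorem, $z=\pi_Kz+\pi_{K^\circ}z$ is the unique decomposition of $z$ into orthogonal elements of $K$ and $K^\circ$. Moreover, $\pi_K$ is the gradient of the convex function $\frac12|\pi_K|^2$. We call $K$ *proper* if it is pointed and has interior points. In this case $\beta(K)\in(0,\pi/2)$ denotes the angular radius of a spherical cap with the same volume as $K\cap\mathbb S^m$.

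Let $M(k,\rho)$ be the largest number of unit vectors in $\mathbb R^k$ with pairwise distances at least $\rho$. Such a set is a *spherical code*, and $M(k,1)$ is the kissing number of $\mathbb R^k$.

We use three known results.

**(A)** [10] On a compact $n$-manifold with a continuous Riemannian metric $g$, the least number of balls of radius $\rho$ in a covering is $(1+o(1))\,\vartheta_n\operatorname{vol}_g/(\kappa_n\rho^n)$ as $\rho\to0$. This also applies to $C^1$ manifolds, which carry a compatible smooth structure.

**(B)** [9], [3, Theorem 2.2] For a proper cone $K$ there is a unit vector $e\in\operatorname{int}K\cap\operatorname{int}(-K^\circ)$ such that $\{y\in e^\perp: e+y\in K\}$ has centroid $0$.

**(C)** (Blaschke–Santaló) A convex body $L\subseteq\mathbb R^m$ with centroid $0$ and its polar body satisfy $\operatorname{vol}L\cdot\operatorname{vol}L^\circ\le\kappa_m^2$.

## 3 The Size of Homogeneous δ-Solutions

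Upper images often have corners and flat pieces. We therefore work with pairs of boundary points and normals. For a closed convex cone $K\subseteq\mathbb R^{m+1}$, put
$$\Sigma=\{z:\ |\pi_Kz|=|\pi_{K^\circ}z|=1\}.$$
For $z\in\Sigma$ we always write $x=\pi_Kz$ and $v=\pi_{K^\circ}z$, and likewise $z'=x'+v'$. The two defining equations have the orthonormal gradients $x$ and $v$. Hence $\Sigma$ is a compact $C^1$ manifold of dimension $n$ with tangent spaces $T_z=\{x,v\}^\perp$.

By Lemma 6.2 below, the derivative $A_z$ of $\pi_K$ exists at almost every $z\in\Sigma$, and $B_z:=A_z(I-A_z)$ is positive semidefinite and preserves $T_z$.

**Definition 3.1.** With $dz$ denoting $n$-dimensional Hausdorff measure,
$$\Omega(K):=\int_\Sigma\sqrt{\det(B_z|_{T_z})}\,dz .$$

Suppose that $K\cap\mathbb S^m$ has a $C^2$ boundary with principal curvatures $k_i$. Then $A_z|_{T_z}$ has eigenvalues $1/(1+k_i)$, and $\Omega(K)$ is the boundary integral of $\sqrt{k_1\cdots k_n}$. In particular, a circular cone of half-angle $\beta$ has
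$$\Omega=m\kappa_m(\sin\beta\cos\beta)^{n/2}.\tag{1}$$

The first theorem gives the asymptotic solution size of every problem.

**Theorem 3.2.** For every problem (VCP), the limit
$$c(\mathcal P):=\lim_{\delta\to0}\delta^{n/2}N(\delta)$$
exists and equals $\dfrac{\vartheta_n}{2^{n/2}\kappa_n}\,\Omega(\operatorname{hom}\mathcal P)$.

Finding the hardest problem thus amounts to maximizing $\Omega$.

**Theorem 3.3.** If $K$ is not proper, then $\Omega(K)=0$. If $K$ is proper, then
$$\Omega(K)\le m\kappa_m\big(\sin\beta(K)\,\sin\beta(K^\circ)\big)^{n/2}\le m\kappa_m\big(\sin\beta(K)\cos\beta(K)\big)^{n/2}.$$
Equality holds in the first inequality if and only if $K$ is circular.

**Theorem 3.4.** Every problem (VCP) satisfies
$$c(\mathcal P)\le c_m^*:=\frac{\vartheta_n\,m\kappa_m}{2^n\kappa_n}.$$
Equality holds if and only if, after an orthogonal change of coordinates, $C$ is the nonnegative $y_m$-axis and
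$$\mathcal P=\{y\in\mathbb R^m:\ 2y_m\ge y_1^2+\dots+y_{m-1}^2\}.$$
If $C=\mathbb R^m_+$, then $c(\mathcal P)\le\sqrt{2m+2}\,(3/4)^{n/4}\,c_m^*$.

The extremal problem has an ordering cone without interior points, a case that the concept of [6] expressly admits. For many objectives, problems with the componentwise order are easier by an exponential factor.

The speed of convergence in Theorem 3.2 depends on the problem, so these results say nothing about a prescribed precision. The next theorem holds for all precisions, including coarse ones. Let $\omega(C)$ be the fraction of the unit sphere of $\mathbb R^m$ that lies in $C^\circ$.

**Theorem 3.5.** There are absolute constants $c_1,c_2>0$ such that the following holds for all $m\ge2$ and $\delta\in(0,1)$, with $\rho_\delta:=2\sqrt{\delta/(1+\delta)}$.

1. Every problem (VCP) satisfies $N(\delta)\le c_2\,m^{3/2}\log m\cdot M(m,\rho_\delta)$.
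2. For every ordering cone $C$ there is a problem with linear $F$ and a polytope $S$ such that
$$N(\delta)\ge c_1\,\omega(C)\,M(m,\rho_\delta)/m.$$
The factor $\omega(C)$ can be omitted if $C$ lies in a circular cone of half-angle less than $\frac12\arccos\delta$.

**Remark 3.6.** Since $\rho_{1/3}=1$, the worst-case size of a homogeneous $\frac13$-solution is the kissing number of $\mathbb R^m$, up to polynomial factors. Any exponential improvement of the bounds for one of these quantities is an improvement for the other.

## 4 Consequences for the Decision-Making Procedure

In [6], a region of interest with centre $p$ and radius $r$ is treated by approximating $\mathcal P-p$. The boundary error in this region is at most
$$\alpha=\frac{\delta(1+r^2)}{\sqrt{1-\delta^2}-\delta r}.$$
Theorem 3.4 applies to every translate. For fixed $p$ and $r$, the error bound $\alpha$ can therefore be guaranteed with at most
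$$(c_m^*+o(1))\left(\frac{1+r^2}{\alpha}\right)^{(m-1)/2}$$
points as $\alpha\to0$. Since $\vartheta_1=1$ and $\vartheta_2=2\pi/\sqrt{27}$, we have
$$c_2^*=\frac\pi2\approx1.571,\qquad c_3^*=\frac{2\pi}{\sqrt{27}}\approx1.209.$$

**Example 4.1.** Let $m=2$, and let the curved part of $\operatorname{bd}\mathcal P$ be the graph of a smooth convex function $f$. Along it, $x$ and $v$ are the normalizations of $(t,f,1)$ and $(f',-1,f-tf')$. Hence
$$\Omega=\int\sqrt{\dot x\cdot\dot v}\,dt=\int\frac{\sqrt{f''}\,dt}{\big[(1+t^2+f^2)\,(1+f'^2+(f-tf')^2)\big]^{1/4}}.$$
The example in [6, Section 4] has $f(t)=t^2-1$ for $t\le0$. With reference point $0$,
$$c(\mathcal P)=\frac12\int_0^\infty\frac{dt}{[(t^4-t^2+2)(t^4+6t^2+2)]^{1/4}}\approx0.70.$$
Asymptotically, it needs about 45% as many points as the hardest problem with two objectives.

## 5 Comparison with Existing Results

The exponent $(m-1)/2$ goes back to Dudley [8] and Bronshtein and Ivanov [5]. It also governs recent convergence rates for vector optimization algorithms [1]. Our use of the sum of a boundary point and its normal is the device of [5].

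For the Euclidean Hausdorff distance, limit formulas involving $\vartheta_n$ and the square root of the Gauss curvature are due to Schneider [16], Gruber [10] and Böröczky [4]; see the survey [11]. They assume a boundary of class at least $C^2$. Theorem 3.2 follows their reduction to a covering problem, but it applies to arbitrary upper images. Hug [13] earlier studied affine surface area through the normal bundle.

For $C^2$ boundaries, $\Omega$ is the $L_p$-floating area of Besau and Werner [3] with $p=m$. They conjecture that caps maximize the $L_p$-floating area at given volume for $p\ge1$ [3, (1.7)]. They prove this for $m\ge3$ and positively curved bodies that contain, or are contained in, a specified cap. Theorem 3.3 proves the case $p=m$ without these restrictions, including $m=2$, and in a stronger form. Its Euclidean counterpart is the volume-sensitive bound of Arya and Mount [2].

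The chart (B) and the second inequality of Theorem 3.3 are due to Gao, Hug and Schneider [9]. Combining Hölder's inequality with (C) is standard for affine surface areas [14, 3]. Our proof treats $K$ and $K^\circ$ symmetrically, so that the volumes in the chart enter only through their product.

For arbitrary convex bodies, Naszódi, Nazarov and Ryabogin [15] obtain relative error $\varepsilon$ with $e^{O(m)}\varepsilon^{-(m-1)/2}$ vertices. For the homogeneous error, Theorem 3.5 identifies the exponential factor at every precision and leaves a polynomial gap. Its proof uses the standard comparison between dominating and independent sets in directed graphs. Testing convex combinations against separating functionals, as in our lower bound, is also the method of Huang and Rudelson [12].

## 6 Proofs of Theorems 3.2–3.5

Whenever a problem (VCP) is given, $K=\operatorname{hom}\mathcal P$. Then $C\times\{0\}\subseteq K$ and $(0,-1)\in K^\circ$, so $\Sigma\neq\emptyset$. For $\delta\in(0,1)$, put
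$$V_\delta=\{u\in\mathbb S^m:|\pi_Ku|=\delta\}=\{\delta x+\sqrt{1-\delta^2}\,v:\ z\in\Sigma\}.$$
We begin with three lemmas. The last two hold for any closed convex cone.

**Lemma 6.1.**

(a) Let $X$ be a homogeneous $\delta$-solution. Let $u$ and $x\in K$ be unit vectors with $u\cdot x>\delta$. Then $u\cdot q>0$ for some $q\in(F[X]\times\{1\})\cup(C\times\{0\})$.

(b) Let $Q\subseteq K$ be finite. If for every $u\in V_\delta$ there is $q\in Q$ with $u\cdot q>0$, then $N(\delta)\le|Q|$.

*Proof.* (a) Otherwise $u\in(\operatorname{hom}P_X)^\circ$, and $d(x,\operatorname{hom}P_X)\ge u\cdot x>\delta$.

(b) Since $V_\delta$ is compact, the hypothesis survives small perturbations of $Q$. We may thus assume that each $q\in Q$ is a positive multiple of a point $(F(\xi_q)+c_q,1)$ with $\xi_q\in S$ and $c_q\in C$. Let $X=\{\xi_q:q\in Q\}$ and $L=\operatorname{hom}P_X$, so that $Q\subseteq L\subseteq K$.

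Suppose $X$ is not a homogeneous $\delta$-solution. As $\pi_L$ does not increase norms, some $y\in K\cap\mathbb B$ has $|\pi_{L^\circ}y|=d(y,L)>\delta$. The normalization $u\in L^\circ$ of $\pi_{L^\circ}y$ satisfies $|\pi_Ku|\ge u\cdot y>\delta$. Also $u\ne(0,1)$, because $L$ contains a point with positive last coordinate. The shorter great circle arc from $u$ to $(0,-1)$ lies in $L^\circ$, and by continuity it meets $V_\delta$. This contradicts the hypothesis. ∎

For $z,z'\in\Sigma$ define $D(z,z')=-v\cdot x'\ge0$. Then
$$D(z,z')+D(z',z)=(x-x')\cdot(v-v')\le\tfrac14|z-z'|^2.\tag{2}$$

**Lemma 6.2.** At almost every $z_0\in\Sigma$, the map $\pi_K$ has a symmetric derivative $A$ with $0\preceq A\preceq I$, $Ax_0=x_0$ and $Av_0=0$. At such a point, as $z,z'\to z_0$ in $\Sigma$,
$$D(z,z')=\tfrac12(z-z')\cdot B_{z_0}(z-z')+o(|z-z_0|^2+|z'-z_0|^2).\tag{3}$$

*Proof.* For $s,t>0$, the map $\Phi_{s,t}=s\pi_K+t\pi_{K^\circ}$ is bi-Lipschitz with inverse $\Phi_{1/s,1/t}$. It maps $\Sigma$ onto the level set $\{|\pi_K|=s,\ |\pi_{K^\circ}|=t\}$. By Rademacher's theorem and the coarea formula, we can choose $s,t$ so that $\pi_K$ is differentiable at almost every point $w$ of this level set. At such a point, $\Phi_{1/s,1/t}$ has an invertible derivative. Hence $\Phi_{s,t}$ and $\pi_K=s^{-1}\pi_K\circ\Phi_{s,t}$ are differentiable at $z_0=\Phi_{1/s,1/t}(w)$.

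Both $A$ and $I-A$ are Hessians of convex functions, so $A$ is symmetric and $0\preceq A\preceq I$. For small $\tau$ we have $\pi_K(z_0+\tau x_0)=(1+\tau)x_0$ and $\pi_K(z_0+\tau v_0)=x_0$. This gives $Ax_0=x_0$ and $Av_0=0$.

Put $h=z-z_0$. The function $\frac12|\pi_K|^2$ is constant on $\Sigma$, so Taylor's formula gives $-x_0\cdot h=\frac12h\cdot Ah+o(|h|^2)$. On the other hand,
$$-x_0\cdot h=\tfrac12|x-x_0|^2+D(z,z_0).$$
Therefore $D(z,z_0)=\frac12h\cdot B_{z_0}h+o(|h|^2)$. By the identity in (2), $D(z_0,z)$ has the same expansion. Now (3) follows from
$$D(z,z')=D(z,z_0)+D(z_0,z')-(v-v_0)\cdot(x'-x_0).\qquad∎$$

Call $z\in\Sigma$ *regular* if $A_z$ exists and $B_z$ is positive definite on $T_z$. Only regular points contribute to $\Omega$.

**Lemma 6.3.** If $z$ is regular, then $K\cap v^\perp=\operatorname{cone}\{x\}$ and $K^\circ\cap x^\perp=\operatorname{cone}\{v\}$. Consequently $K$ is proper, each of $x$ and $v$ determines $z$, and $D(z,z')=0$ implies $z'=z$.

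*Proof.* Let $y\in K\cap v^\perp$. Then $\pi_K(z+\tau y)=x+\tau y$ for $\tau\ge0$. Thus $A_zy=y$ and $B_zy=0$, and regularity forces $y\in\mathbb Rx$. Symmetrically, $K^\circ\cap x^\perp\subseteq\mathbb Rv$.

If $-x\in K$, then $K^\circ\subseteq x^\perp$, so $K^\circ\subseteq\mathbb Rv$ and $v^\perp\subseteq K$. This is impossible because $\dim v^\perp=m\ge2$. Likewise $-v\notin K^\circ$, which proves both identities.

Any line through the origin in $K$ lies in $v^\perp$, and any such line in $K^\circ$ lies in $x^\perp$. Hence both cones are pointed and $K$ is proper. The other assertions follow directly from the identities. ∎

***Proof of Theorem 3.2.*** Fix $\varepsilon\in(0,1)$. By the theorems of Lusin and Egorov, there is a compact set $G_0\subseteq\Sigma$, whose complement has measure less than $\varepsilon$, on which $B_z$ is continuous and (3) holds uniformly.

Extend $B|_{G_0}$ to a continuous map $\tilde B$ from $\Sigma$ to the convex set of symmetric matrices between $0$ and $I/4$. The forms
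$$g_z(h)=h\cdot\tilde B_zh+\varepsilon|h|^2$$
induce a continuous Riemannian metric on $\Sigma$, and $\operatorname{vol}_g\Sigma\to\Omega(K)$ as $\varepsilon\to0$. Since $\Sigma$ is a compact $C^1$ submanifold, for fixed $\varepsilon$ we have
$$d_g(z,z')^2=(1+o(1))\,g_{z_0}(z-z')\tag{4}$$
uniformly as $|z-z_0|+|z'-z_0|\to0$.

*Upper bound.* Let $Z_1$ be the set of centres of a smallest covering of $\Sigma$ by $g$-balls of radius $\sqrt{2(1-\varepsilon)\delta}$. Let $Z_2$ be a maximal $\sqrt\delta$-separated subset of $\{z\in\Sigma:d(z,G_0)>\sqrt\delta\}$, with distances taken in the Euclidean norm. The balls of radius $\sqrt\delta/2$ around the points of $Z_2$ have disjoint interiors and miss $G_0$. Thus $|Z_2|\le c\,\varepsilon\,\delta^{-n/2}$ for small $\delta$, with $c$ depending only on $\Sigma$.

Let $z\in\Sigma$. If $d(z,G_0)\le\sqrt\delta$, choose $z'\in Z_1$ whose ball contains $z$. Then (3) and (4) give $D(z,z')\le(1-\varepsilon+o(1))\delta$. Otherwise choose $z'\in Z_2$ within distance $\sqrt\delta$ of $z$. Then (2) gives $D(z,z')\le\delta/4$. In both cases $x\cdot x'=1-O(\delta)$. For small $\delta$, uniformly in $z$, it follows that
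$$(\delta x+\sqrt{1-\delta^2}\,v)\cdot x'\ge\delta\,x\cdot x'-D(z,z')>0.$$
Lemma 6.1(b) yields $N(\delta)\le|Z_1|+|Z_2|$. By (A),
$$\limsup_{\delta\to0}\delta^{n/2}N(\delta)\le\frac{\vartheta_n\operatorname{vol}_g\Sigma}{\kappa_n(2(1-\varepsilon))^{n/2}}+c\,\varepsilon .$$
Letting $\varepsilon\to0$ gives the upper bound.

*Lower bound.* Let $G$ be the compact set of all $z\in G_0$ such that $B_z\succeq\sqrt\varepsilon\,I$ on $T_z$ and $x_{m+1}\ge\varepsilon$. By Lemma 6.3, a regular point with $x_{m+1}=0$ has $v=(0,-1)$, so there is at most one such point. Dominated convergence now gives
$$\operatorname{vol}_g(\Sigma\setminus G)\to0\qquad(\varepsilon\to0).\tag{5}$$

Let $\delta$ be small, let $X$ be a homogeneous $\delta$-solution, and put $\delta'=(1+\varepsilon)\delta$ and $\eta=\delta'/\sqrt{1-\delta'^2}$. For $z\in G$, apply Lemma 6.1(a) to $u=\delta'x+\sqrt{1-\delta'^2}\,v$. We obtain a unit vector $q$, a positive multiple of an element of $(F[X]\times\{1\})\cup(C\times\{0\})$, with $-v\cdot q<\eta$.

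We associate with $q$ a point $z_q\in\Sigma$ that does not depend on $z$. Let $v_q$ minimize $-v'\cdot q$ over the unit vectors $v'\in K^\circ$, and let $r\in[0,\eta)$ be the minimum. Then $q+r\mathbb B\subseteq K$, so $q+rv_q\in K\cap v_q^\perp$. Put
$$z_q=\frac{q+rv_q}{\sqrt{1-r^2}}+v_q,\qquad\text{so that}\qquad D(z,z_q)=\frac{-v\cdot q-r\,v\cdot v_q}{\sqrt{1-r^2}}=O(\delta).$$

By Lemma 6.3 and compactness of $G\times\Sigma$, we have $|z-z_q|\to0$ uniformly as $\delta\to0$. This has two consequences for small $\delta$. First, $|q-x|<\varepsilon$, so $q_{m+1}>0$ and $q$ comes from a point of $X$. Second, $v\cdot v_q\ge0$, so $D(z,z_q)\le(1+\varepsilon+o(1))\delta$.

The vector $h=z_q-z$ lies within $o(|h|)$ of $T_z$. Hence $g_z(h)\le(1+\sqrt\varepsilon+o(1))\,h\cdot B_zh$. By (3) and (4), for small $\delta$,
$$d_g(z,z_q)\le\rho:=(1+\sqrt\varepsilon)\sqrt{2\delta}.$$
Thus $|X|$ balls of radius $\rho$ cover $G$.

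Fix $\tau>0$. The concentric balls of radius $(1+\tau)\rho$ cover the $\tau\rho$-neighbourhood of $G$ in the metric $d_g$. Cover the rest of $\Sigma$ by balls of the same radius, centred at a maximal $\tau\rho$-separated subset of that rest. By volume comparison, this subset has at most
$$(1+o(1))\,\frac{\operatorname{vol}_g(\Sigma\setminus G)}{\kappa_n(\tau\rho/2)^n}$$
elements. Now (A) gives
$$\liminf_{\delta\to0}\delta^{n/2}N(\delta)\ge\frac{\vartheta_n(1+\tau)^{-n}\operatorname{vol}_g\Sigma-(2/\tau)^n\operatorname{vol}_g(\Sigma\setminus G)}{2^{n/2}\kappa_n(1+\sqrt\varepsilon)^n}.$$
Let $\varepsilon\to0$, using (5), and then let $\tau\to0$. ∎

***Proof of Theorem 3.3.*** The first assertion follows from Lemma 6.3. Let $K$ be proper and choose $e$ as in (B). The bodies
$$L=\{y\in e^\perp:e+y\in K\},\qquad L^\circ=\{w\in e^\perp:w-e\in K^\circ\}$$
are polar to each other in $e^\perp$. Write their radial functions as $\tan\varphi$ and $\tan\psi$, with $\varphi,\psi\in(0,\pi/2)$. Let $\mathbb E$ denote the mean over the unit sphere of $e^\perp$. Then (C) reads
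$$\mathbb E\tan^m\varphi\cdot\mathbb E\tan^m\psi\le1.\tag{6}$$

On the set $R$ of regular points, define the positive functions
$$a=x\cdot e,\qquad b=-v\cdot e,\qquad J=\det(A_z|_{T_z}),\qquad J^\circ=\det((I-A_z)|_{T_z}).$$
By the Cauchy–Schwarz inequality,
$$\Omega(K)^2=\Big(\int_R\sqrt{JJ^\circ}\,dz\Big)^2\le\int_RJ\,\frac ba\,dz\cdot\int_RJ^\circ\,\frac ab\,dz.\tag{7}$$

The point $x/a-e$ lies on the boundary of $L$, and $a$ is the value of $\cos\varphi$ in its direction. The Lipschitz map $(s,z)\mapsto s(x/a-e)$ from $(0,1)\times R$ to $L$ is injective by Lemma 6.3. If $h_1,\dots,h_n$ is an orthonormal basis of $T_z$, its Jacobian is
$$s^na^{-m}\,|\det(e,x,A_zh_1,\dots,A_zh_n)|=s^na^{-m}\,b\,J.$$
Applying the area formula to the function $\cos^n\varphi(y/|y|)$ on $L$ gives
$$\int_RJ\,\frac ba\,dz\le m\int_L\cos^n\varphi(y/|y|)\,dy=m\kappa_m\,\mathbb E[\tan\varphi\,\sin^n\varphi].\tag{8}$$
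By Hölder's inequality,
$$\mathbb E[\tan\varphi\,\sin^n\varphi]\le(\mathbb E\tan^m\varphi)^{1/m}\,(\mathbb E\sin^m\varphi)^{n/m}.\tag{9}$$

Put $W(t)=\int_0^t\sin^ns\,ds$. Polar coordinates around $e$ show that $\mathbb E\,W(\varphi)=W(\beta(K))$. The derivatives of $\sin^mt$ and $\tan^mt$ with respect to $W(t)$ are $m\cos t$ and $m/\cos^{m+1}t$. As functions of $W$, the first is therefore strictly concave and the second is convex. Jensen's inequality yields
$$\mathbb E\sin^m\varphi\le\sin^m\beta(K),\qquad\mathbb E\tan^m\varphi\ge\tan^m\beta(K).\tag{10}$$

Inequalities (8)–(10) also hold for $K^\circ$ with the axis $-e$. This replaces $(J,a,b,\varphi)$ by $(J^\circ,b,a,\psi)$. Inserting both versions into (7), we obtain
$$\Omega(K)^2\le(m\kappa_m)^2\,(\mathbb E\tan^m\varphi\cdot\mathbb E\tan^m\psi)^{1/m}\,\big(\sin\beta(K)\sin\beta(K^\circ)\big)^n.$$
Together with (6), this is the first inequality of the theorem. From (6) and (10) we also get $\tan\beta(K)\tan\beta(K^\circ)\le1$, that is,
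$$\beta(K)+\beta(K^\circ)\le\pi/2.\tag{11}$$
This gives the second inequality.

Equality in the first inequality forces equality in the first part of (10). By strict concavity and continuity, $\varphi$ is then constant, so $K$ is circular. The converse is (1). ∎

***Proof of Theorem 3.4.*** By Theorem 3.3, $\Omega(K)\le2^{-n/2}m\kappa_m$, with equality exactly for circular cones of half-angle $\pi/4$. Theorem 3.2 then gives $c(\mathcal P)\le c_m^*$.

Suppose $K=\operatorname{hom}\mathcal P$ is such a cone, with unit axis $(e',e_0)$. Since $K\subseteq\mathbb R^m\times\mathbb R_+$, we have $e_0\ge1/\sqrt2$. Every unit vector $c\in C$ satisfies $(c,0)\in K$ and hence $e'\cdot c\ge1/\sqrt2$. It follows that $(e',e_0)=(c,1)/\sqrt2$. Thus $C=\operatorname{cone}\{c\}$ and
$$\mathcal P=\{y:\ c\cdot y+1\ge\sqrt{|y|^2+1}\}=\{y:\ 2\,c\cdot y\ge|y|^2-(c\cdot y)^2\}.$$
Conversely, the homogenization of this paraboloid is that cone. The paraboloid is the upper image of the problem with $F=\mathrm{id}$, $S=\mathcal P$ and $C=\operatorname{cone}\{c\}$.

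Now let $C=\mathbb R_+^m$. We may assume that $K$ is proper. Since $K^\circ\subseteq C^\circ\times\mathbb R$, the cone $K^\circ$ occupies at most the fraction $2^{-m}$ of $\mathbb S^m$. With $s=\sin\beta(K^\circ)$, this fraction equals
$$\frac{m\kappa_m\,W(\beta(K^\circ))}{(m+1)\kappa_{m+1}}\ge\frac{s^m}{2m+2},$$
because $mW(t)\ge\sin^mt$ and $\kappa_{m+1}\le2\kappa_m$. Hence $2s\le(2m+2)^{1/m}$. Theorem 3.3 and (11) give
$$\frac{c(\mathcal P)}{c_m^*}\le\big(2s\sqrt{1-s^2}\big)^{n/2}\le\Big(\frac{\sqrt3}2\max\{1,2s\}\Big)^{n/2}\le\sqrt{2m+2}\,(3/4)^{n/4}.\qquad∎$$

For Theorem 3.5 we need to change the distance and the dimension of a code. We use the familiar method of averaging over rotations. From now on, $\lesssim$ hides absolute constants.

**Lemma 6.4.** For $k\ge2$ and $0<\rho\le2$,
$$M(k,\rho)\lesssim M(k,e^{3/k}\rho)\qquad\text{and}\qquad\rho\,M(k+1,\rho)\lesssim M(k,\rho).$$

*Proof.* Write unit vectors of $\mathbb R^k$ or $\mathbb R^{k+1}$ as $(a\cos t,\sin t)$ with $|a|=1$. The squared distance of two of them is
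$$4\sin^2\frac{t-t'}2+\cos t\cos t'\,|a-a'|^2.\tag{12}$$
Put $b=1/(4\sqrt k)$. On $[0,3b]$, the latitude $t$ of a uniform random unit vector has density $\gtrsim1/b$. Given an interval of length $w$ in $[0,3b]$, some rotation of an optimal code therefore has a fraction $\gtrsim w/b$ of its latitudes in that interval.

For the first inequality, keep the points with $t\in[2b,3b]$ and replace $t$ by $2t-5b\in[-b,b]$. The first term of (12) grows by a factor of at least $3$. The second grows by a factor of at least $\cos^2b/\cos^22b\ge1+b^2$. Thus $M(k,\rho)\lesssim M(k,\rho\sqrt{1+b^2})$ for every $\rho>0$, and a bounded number of repetitions proves the claim.

For the second inequality, keep the points with $t\in[2b,2b+\rho b/2]$. By (12), their vectors $a\in\mathbb R^k$ satisfy
$$\cos^2(2b)\,|a-a'|^2\ge\rho^2(1-b^2/4)\ge\rho^2\cos^2(2b).$$
They form a code with distance $\rho$. ∎

***Proof of Theorem 3.5.*** Write $\rho=\rho_\delta$.

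*Part 1.* For $u\in V_\delta$ put $x=\pi_Ku/\delta$ and $w=u+x$. Define
$$E(u,u')=u\cdot(x-x')=\delta-u\cdot x'\ge0.$$
Writing $\Delta$ for the difference between corresponding quantities for $u$ and $u'$, we have
$$0\le E(u,u')+E(u',u)=\Delta u\cdot\Delta x\le\tfrac14|\Delta w|^2.$$
In particular, $|\Delta u|\le|\Delta w|$ and $|\Delta x|\le|\Delta w|$.

Let $s=\sqrt\delta/(10m)$, and let $U\subseteq V_\delta$ be a maximal set with $|\Delta w|>s$ for all distinct pairs. For $u,u'\in U$, say that $u'$ *serves* $u$ if
$$|w-w'|\le8\sqrt\delta\qquad\text{and}\qquad E(u,u')\le(1-1/m)\delta.$$
Every element serves itself. Let $U_0\subseteq U$ be a largest subset in which no element serves another, and put $k=|U_0|$.

We first show that
$$N(\delta)\lesssim k\,m\log m.\tag{13}$$
A ball of radius $8\sqrt\delta$ contains at most $\Gamma=(1+160m)^{m+1}$ of the points $w$ with $u\in U$. Maximality of $U_0$ thus gives $|U|\le k\Gamma$.

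By Turán's theorem, a graph with $j$ vertices and independence number at most $k$ has average degree at least $j/k-1$. Hence any $j$ elements of $U$ include one that serves at least $1+\frac12(j/k-1)\ge j/(2k)$ of them. Repeatedly choose such an element among those not yet served. After $\lceil2k\log\Gamma\rceil$ steps at most $k$ elements remain unserved, and we choose these as well. The resulting set $U'$ serves all of $U$, and $|U'|\lesssim km\log m$.

Given $u_0\in V_\delta$, take $u\in U$ with $|w_0-w|\le s$ and $u'\in U'$ serving $u$. Then
$$E(u_0,u')=E(u_0,u)+E(u,u')+(u_0-u)\cdot(x-x')\le\frac{s^2}4+\Big(1-\frac1m\Big)\delta+8s\sqrt\delta<\delta.$$
So $u_0\cdot x'>0$, and Lemma 6.1(b) proves (13).

Next we build a code from $U_0$. For $0\le t\le m^{-1/2}$ put $w_t=e^tx+e^{-t}u$. Consider two distinct elements of $U_0$. If $|\Delta w|>8\sqrt\delta$, then $|\Delta w_t|^2\ge e^{-2}|\Delta w|^2>8\delta$. Otherwise both values of $E$ exceed $(1-1/m)\delta$, and
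$$|\Delta w_t|^2\ge4\,\Delta u\cdot\Delta x>8(1-1/m)\delta.$$
Moreover, $|w_t|^2=2\cosh2t+2\delta\le(2+2\delta)e^{2/m}$. For fixed $t$, the $k$ unit vectors $w_t/|w_t|$ therefore have pairwise distances at least $e^{-2/m}\rho$.

Moreau's decomposition of $w_t$ is $(e^t+\delta e^{-t})x+e^{-t}(u-\delta x)$. Thus all these unit vectors have the same distance from $K$, namely
$$f(t)=\sqrt{\frac{1-\delta^2}{e^{4t}+2\delta e^{2t}+1}}.$$
For $\delta\le\frac12$ we have $-f'\ge c_0$ on $[0,1]$, with an absolute constant $c_0\in(0,1]$. In this case let $t$ run through the multiples of $\rho/c_0$ in $[0,m^{-1/2}]$. Since $d(\cdot,K)$ is $1$-Lipschitz, vectors belonging to different values of $t$ are at least $\rho$ apart. For $\delta>\frac12$ we have $\rho>1$ and use only $t=0$.

In both cases we use at least $c_0/(\rho\sqrt m)$ values of $t$. By Lemma 6.4,
$$\frac{c_0k}{\rho\sqrt m}\le M(m+1,e^{-2/m}\rho)\lesssim M(m+1,\rho)\lesssim\frac{M(m,\rho)}\rho.$$
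Together with (13), this proves Part 1.

*Part 2.* Put $\theta=(1-\delta)/(1+\delta)=1-\rho^2/2$. Let $p\in\mathbb R^{m+1}$ be a unit vector, and let $a_1,\dots,a_k\in p^\perp$ be unit vectors with pairwise distances at least $e^{1/m}\rho$. Choose $\sigma\in(0,\sqrt\theta)$ so close to $\sqrt\theta$ that $1-\sigma\sqrt\theta\le e^{1/m}(1-\theta)$, and put
$$x_i=a_i+\sqrt\theta\,p,\qquad u_i=a_i-\sigma p.$$
Assume for the moment that
$$(x_i)_{m+1}>0\quad\text{and}\quad u_i\in(C\times\{0\})^\circ\qquad\text{for all }i.\tag{14}$$
Write $x_i$ as a positive multiple of $(y_i,1)$, and take $S=\operatorname{conv}\{y_1,\dots,y_k\}$ and $F=\mathrm{id}$.

Let $X$ be a homogeneous $\delta$-solution. We have
$$\frac{u_i\cdot x_i}{|u_i||x_i|}>\frac{1-\theta}{1+\theta}=\delta.$$
By Lemma 6.1(a) and (14), for each $i$ there is $\xi\in X$ with $u_i\cdot(\xi,1)>0$. For each $\xi\in X$, fix a representation of $(\xi,1)$ as a positive multiple of a convex combination $\sum_j\lambda_jx_j$. Since $a_i\cdot a_j\le1-e^{2/m}(1-\theta)$ for $j\ne i$, the inequality $u_i\cdot(\xi,1)>0$ implies
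$$0<1-\sigma\sqrt\theta-(1-\lambda_i)e^{2/m}(1-\theta).$$
Hence $\lambda_i>1-e^{-1/m}\ge1/(2m)$. One point $\xi$ can thus account for at most $2m$ indices, and $N(\delta)\ge k/(2m)$.

It remains to arrange (14) with $k$ large. By Lemma 6.4, the space $p^\perp$ contains a code with distance $e^{1/m}\rho$ and $\gtrsim M(m,\rho)$ elements.

For arbitrary $C$, take $p=(0,1)$. Some rotation of the code has at least the fraction $\omega(C)$ of its points in $C^\circ\times\{0\}$. These points satisfy (14).

Finally, suppose $C$ lies in a circular cone with unit axis $\bar c$ and half-angle $\gamma<\frac12\arccos\delta=\arctan\sqrt\theta$. Take $p=(\bar c,0)$ and require also $\sigma\ge\tan\gamma$. Some rotation of the code within $p^\perp$ gives at least half of its points a positive last coordinate. For these points and all $c\in C$,
$$u_i\cdot(c,0)\le|c-(c\cdot\bar c)\bar c|-\sigma\,c\cdot\bar c\le0.$$
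So (14) holds again. ∎

## 7 Conclusions

For every problem (VCP), the least size of a homogeneous $\delta$-solution is $(c(\mathcal P)+o(1))\,\delta^{-(m-1)/2}$ with an explicit constant $c(\mathcal P)$. This constant is largest for a paraboloid ordered by its axis, and for no other upper image. At a prescribed precision, problems built from optimal spherical codes are hardest up to a factor $O(m^{5/2}\log m)$.

Both answers concern the class of all problems (VCP). For the single ordering cone $\mathbb R^m_+$, we have shown that the asymptotic constant is exponentially smaller, but we have not determined its maximum. For that cone, the two bounds of Theorem 3.5 also differ by an additional factor $2^m$.

## References

[1] M. Alshahrani, Convergence rates for $\ell_p$ norm minimization in convex vector optimization, arXiv:2605.14324.

[2] S. Arya, D. M. Mount, Optimal volume-sensitive bounds for polytope approximation, arXiv:2303.09586.

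[3] F. Besau, E. M. Werner, The $L_p$-floating area, curvature entropy, and isoperimetric inequalities on the sphere, arXiv:2411.01631.

[4] K. Böröczky Jr., Approximation of general smooth convex bodies, *Adv. Math.* 153 (2000).

[5] E. M. Bronshtein, L. D. Ivanov, The approximation of convex sets by polyhedra, *Siberian Math. J.* 16 (1975).

[6] D. Dörfler, R. Köhler, A. Löhne, A solution concept for convex vector optimization problems based on a user-defined region of interest, arXiv:2603.26305.

[7] D. Dörfler, A. Löhne, Polyhedral approximation of spectrahedral shadows via homogenization, arXiv:2305.16909.

[8] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* 10 (1974).

[9] F. Gao, D. Hug, R. Schneider, Intrinsic volumes and polar sets in spherical space, *Math. Notae* 41 (2003).

[10] P. M. Gruber, Asymptotic estimates for best and stepwise approximation of convex bodies I, *Forum Math.* 5 (1993).

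[11] S. Hoehner, From circles to convex bodies: approximating curved shapes by polytopes, arXiv:2512.02379.

[12] H. Huang, M. Rudelson, Hardness of approximation of centered convex bodies by polytopes, arXiv:2602.23034.

[13] D. Hug, Curvature relations and affine surface area for a general convex body and its polar, *Results Math.* 29 (1996).

[14] E. Lutwak, The Brunn–Minkowski–Firey theory II: affine and geominimal surface areas, *Adv. Math.* 118 (1996).

[15] M. Naszódi, F. Nazarov, D. Ryabogin, Fine approximation of convex bodies by polytopes, arXiv:1705.01867.

[16] R. Schneider, Zur optimalen Approximation konvexer Hyperflächen durch Polyeder, *Math. Ann.* 256 (1981).
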